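# Optimal Social Learning under Arbitrarily Fast Model Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully online social learning, networked agents identify a changing hypothesis from streaming observations while learning their likelihood models from a second stream of labeled samples. Existing guarantees require the models to stay fixed long enough to be learned. We remove this requirement and determine the best achievable performance. The models are unknown probability measures that may drift at any speed, randomly or adversarially. We prove that a steady-state error probability $e^{-\lambda}$ costs an adaptation time $(1+o(1))\lambda/I$, where $I$ is an explicit mutual information rate. One decentralized strategy, which knows nothing about the drift, attains this performance in every identifiable scenario. No equally reliable strategy is asymptotically faster in any of them, even with centralized data. We then evaluate $I$. A closed-form function of the drift spectrum bounds it from below and is asymptotically sharp for weak signals, uniformly in the dimension. If an adversary may replace all models every $L$ time slots, we determine $I$ up to universal constants. Learning is impossible for $L=1$ and exponentially reliable for $L=2$.

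## I. Introduction and Related Work

Social learning algorithms allow a group of agents to select a hypothesis by combining private observations with messages from their neighbors [2], [3]. The classical theory assumes that the hypothesis is fixed and the likelihood models are known. Adaptive social learning [4] drops the first assumption. Social machine learning [5] and learning with uncertain models [6] drop the second.

Carpentiero, Bordignon, Matta, and Sayed [1] formulated the *fully online* problem, in which the hypothesis and the models both change, and training and prediction samples arrive concurrently. Their doubly adaptive strategy, A²SL, fits logistic models by stochastic gradient descent (SGD) and feeds them to a discounted belief update. They bound the steady-state error probability by a quantity on the order of the step-sizes, that is, of the inverse adaptation time. The analysis covers intervals without drift, and it assumes that the *fitted* models identify the truth.

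This leaves three questions open. How fast may the models drift before learning fails? What is the best trade-off between accuracy and adaptation time? Can a network attain it without knowing how the models drift?

We answer them by exploiting the concurrency of the two streams. If $\theta$ is true, a prediction sample and a training sample labeled $\theta$ have the same distribution at every instant, however that distribution moves. Any ability to tell the two apart is therefore evidence against $\theta$. Theorem 1 shows that a network can collect all of this evidence, and that no reliable strategy can obtain more. Theorem 2 gives a sharp law for the evidence rate in terms of the drift spectrum. Theorem 3 shows that the hypothesis can be tracked even when no model generates more than two samples.

For fixed models, our rate reduces to the divergence that governs classification from training sequences [7], [8]. Gerber and Polyanskiy [9] showed, also for fixed models, that testing can take fewer training samples than estimation. Testing by predicting the origin of each sample is due to Lhéritier and Cazals [10], and unknown class proportions are treated in [11]. Related betting tests remain valid under drift [12], [13], and their optimal growth for iid streams is studied in [14]. The contribution here is the optimal rate *under drift*, its attainment over a network, and its evaluation. Unlike these tests, our classifier looks at later samples, which Sec. VI shows to be necessary.

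We also borrow several tools: cumulative-sum statistics and change-of-measure bounds from quickest detection [15], and the scaling by Perron entries from [2], [16]. The proof of Theorem 2 uses Paninski's perturbed uniform distributions [17] and a weighted Cramér–Rao argument [18]. Its link between information and estimation error is in the spirit of [19].

**Notation.** Logarithms are natural. The symbols $\mathsf H$, $\mathsf I$, and $\mathsf D$ denote entropy, mutual information, and KL divergence. The indicator function is $\mathbb I$, and $\ell(h|\theta)=\int h(x)\,\ell(dx|\theta)$. For a function of frequency, $\langle S\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\,d\omega$.

## II. Background

There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses. In time slot $t$, the models of agent $k$ are unknown probability measures $\ell_{k,t}(\cdot|\theta)$ on $\mathbb R^{M_k}$, one for each $\theta\in\Theta$.

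**Assumption 1 (Combination matrix).** The matrix $A=[a_{jk}]$ is left-stochastic and primitive, with Perron vector $v$. Agent $k$ knows $v_k$, and receives messages from agent $j$ when $a_{jk}>0$. ∎

Since $[A^m]_{jk}\to v_j$ geometrically,

$$\kappa_A\triangleq\max_k\sum_{m\ge1}\sum_{j=1}^K\left|\frac{[A^m]_{jk}}{v_j}-1\right|<\infty.\tag{1}$$

**Assumption 2 (Data streams).** In slot $t\ge1$, agent $k$ receives a tag $y_{k,t}$ and a feature $x_{k,t}$.

- With probability $q_k>0$, the tag is $\mathrm{pr}$ (prediction), and the feature follows the current model of the true hypothesis.
- With probability $r_k(\theta)>0$, the tag is the training label $\theta$, and the feature follows $\ell_{k,t}(\cdot|\theta)$.
- Otherwise the slot is empty, with tag $\emptyset$ and feature $0$.

The tags are independent across slots and agents, and independent of the models and hypotheses. Given all tags, models, and hypotheses, the features are independent. ∎

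This is the asynchronous model of [1] with at most one sample per slot. If two samples arrive together, keeping one at random yields this form. The agents do not know $q_k$ or $r_k(\theta)$.

**Assumption 3 (Model drift).** The sequences $(\ell_{k,t})_{t\in\mathbb Z}$ are independent across agents. The law of the $k$-th sequence belongs to a family $\mathcal D_k$ of one of two kinds.

- *Random drift:* $\mathcal D_k$ consists of one stationary law, whose strong mixing coefficients decay faster than every power of the lag.
- *Adversarial drift:* $\mathcal D_k$ consists of all laws on a nonempty shift-invariant set $\mathcal S_k$ of sequences, compact in the product of the weak topologies. ∎

The first kind includes fixed models, finite primitive Markov switching, and stable Gauss–Markov parameters. The second includes deterministic sequences, and hence simultaneous changes at all agents. Neither limits the speed of the drift.

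### A. Performance Measures

A *scenario* is a tuple $(\theta_0,\mathcal D_1,\dots,\mathcal D_K)$. It is *in force after* $t_0$ if, for $t>t_0$, the true hypothesis is $\theta_0$ and the models agree with sequences drawn from these families. As in [1], both the hypothesis and the models may change at $t_0$. Their earlier history is arbitrary and may be correlated with the later models.

A *strategy* produces decisions $\widehat\theta_{k,t}$ from the data up to time $t$. Let $p(n)$ be the supremum of $\mathbb P[\widehat\theta_{k,t}\ne\theta_0]$ over agents, change times $t_0\ge0$, times $t\ge t_0+n$, histories, and laws in the families. The adaptation time and the steady-state error are

$$T\triangleq\min\{n:p(n)\le1/4\},\qquad p_\infty\triangleq\lim_{n\to\infty}p(n).\tag{2}$$

Any fixed level in $(0,1)$ could replace $1/4$.

## III. Evidence Learning

### A. The Information Rate

Fix an agent and a candidate hypothesis $\theta$, and omit both from the notation when no confusion arises. The *pooled tag* $\bar y_t$ equals $*$ if $y_t\in\{\mathrm{pr},\theta\}$, and equals $y_t$ otherwise. Define

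$$z_t=(\bar y_t,x_t),\qquad b_t=\mathbb I[y_t=\mathrm{pr}],\qquad \chi_t=\mathbb I[\bar y_t=*].$$

The *pooled record* $z$ hides the origin of the starred samples, and the *flags* $b$ restore it. The *context* of slot $t$ consists of the entire pooled record and the earlier flags:

$$\mathcal C_t=\big((z_{t+i})_{i\in\mathbb Z},\,(b_{t-i})_{i\ge1}\big).$$

For a stationary law $\nu$ of the models, generate data for all $t\in\mathbb Z$ under $\theta_0$, and set

$$I_k(\theta;\nu)\triangleq\mathsf I(b_0;\mathcal C_0\mid\bar y_0)=\mathsf H(b_0|\bar y_0)-\mathsf H(b_0|\mathcal C_0).\tag{3}$$

The information rate of a scenario is

$$I\triangleq\min_{\theta\ne\theta_0}\sum_{k=1}^KI_k(\theta),\qquad I_k(\theta)\triangleq\inf_{\text{stationary }\nu\in\mathcal D_k}I_k(\theta;\nu).\tag{4}$$

We call the scenario *identifiable* if $I>0$. For fixed models,

$$I_k(\theta)=q\,\mathsf D\big(\ell(\cdot|\theta_0)\|\bar\ell\big)+r\,\mathsf D\big(\ell(\cdot|\theta)\|\bar\ell\big),\qquad\bar\ell=\frac{q\,\ell(\cdot|\theta_0)+r\,\ell(\cdot|\theta)}{q+r},\tag{5}$$

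where $q=q_k$ and $r=r_k(\theta)$. Identifiability then means only that each $\theta\neq\theta_0$ has a different model from $\theta_0$ at some agent.

**Property 1 (Zero rate).** For a stationary law $\nu$, the following are equivalent:

(a) $I_k(\theta;\nu)=0$.

(b) The data of agent $k$ have the same law under $\theta$ as under $\theta_0$.

(c) For all finite sets $\mathcal F\subset\mathbb Z\setminus\{0\}$, hypotheses $\theta'_t$, and bounded measurable functions $h_t$,

$$\mathbb E\Big[\big(\ell_0(h_0|\theta_0)-\ell_0(h_0|\theta)\big)\prod_{t\in\mathcal F}\ell_t(h_t|\theta'_t)\Big]=0.\tag{6}$$

*Proof:* See Appendix A. ∎

### B. Logistic Approximation

A *dictionary* is a sequence of continuous functions $\phi_1,\phi_2,\dots$ of the context such that $\sum_i\phi_i^2\le1$ and $\phi_i$ involves only slots within distance $i$. We use a *complete* dictionary, meaning that its span is dense in $L^1$ under every law of the context.

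To construct one, multiply indicators of finite tag and flag patterns by sines and cosines of rational linear forms in finitely many features. Enumerate these products, inserting zeros where needed, and scale the $i$-th by $2^{-i}$. Completeness follows from the uniqueness of Fourier transforms.

Let $Q(u,b)=\log(1+e^u)-bu$ be the logistic loss, which is convex and 1-Lipschitz in $u$. Let $u^\star=\log(q/r)$ be the log prior ratio of a starred flag. The *gain* of a finitely supported vector $w$ is

$$g_t(w)\triangleq\chi_t\big[Q(u^\star,b_t)-Q(w^\top\phi(\mathcal C_t),b_t)\big].\tag{7}$$

**Property 2 (Variational form).** For every stationary law $\nu$,

$$I_k(\theta;\nu)=\sup_w\mathbb E\,g_0(w).\tag{8}$$

Moreover, the infimum in (4) is attained by an ergodic law.

*Proof:* See Appendix A. ∎

## IV. RSL Strategy

We call the proposed strategy *refutation-based social learning* (RSL). It has one parameter $\lambda\ge3$, from which we set $\eta=\lambda^{-1/2}$ and $D=\lceil\log\lambda\rceil$. Let $\Pi$ denote projection onto the centered Euclidean ball of radius $D$, and let $\sigma(u)=1/(1+e^{-u})$.

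**Algorithm 1 (RSL).** Initialize $w_1=0$, $u_1=0$, and $V_{k,0}=0$, and treat slots $t\le0$ as empty. At each time $t>D$, every agent processes slot $s=t-D$. For each $\theta$, it forms $\varphi_s=(\phi_i(\mathcal C_s))_{i\le D}$ and computes

$$d_{k,s}(\theta)=\chi_s\big[Q(u_s,b_s)-Q(w_s^\top\varphi_s,b_s)\big]-\eta/2,\tag{9a}$$

$$w_{s+1}=\Pi\big[w_s-\eta\,\chi_s\,(\sigma(w_s^\top\varphi_s)-b_s)\,\varphi_s\big],\tag{9b}$$

$$u_{s+1}=\Pi\big[u_s-\eta\,\chi_s\,(\sigma(u_s)-b_s)\big],\tag{9c}$$

$$V_{k,s}(\theta)=\sum_{j=1}^Ka_{jk}\big[V_{j,s-1}(\theta)+d_{j,s}(\theta)/v_j\big],\tag{9d}$$

$$\tau_{k,s}(\theta)=\max\big\{s_1\ge0:\ V_{k,s_2}(\theta)-V_{k,s_1}(\theta)\ge\lambda\text{ for some }s_2\in(s_1,s]\big\},\tag{9e}$$

with $\max\emptyset=-1$. The decision $\widehat\theta_{k,t}$ is any minimizer of $\tau_{k,s}(\theta)$.

– *Evidence computation.* Step (9a) measures how much better the classifier predicts the flag than the prior does. The flag is scored before it is used for training.

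– *Posterior and prior updates.* Steps (9b) and (9c) are constant-step SGD recursions, as in [1]. Their target is the stream that produced a sample, rather than its class.

– *Combination step.* Step (9d) spreads the evidence through the network, using $H$ numbers per link and slot.

– *Decision step.* A hypothesis is refuted on an interval when the evidence against it grows by $\lambda$. The agent selects the hypothesis whose latest refutation began earliest.

## V. RSL Learning Behavior

### A. Optimal Adaptation Time

A family of strategies indexed by $\lambda$ is *reliable* if $p_\infty\le e^{-\lambda+o(\lambda)}$ in every identifiable scenario. Here and in Theorem 1, the asymptotics are for $\lambda\to\infty$ with the scenario fixed.

**Theorem 1 (Fundamental limit).** Let Assumptions 1–3 hold.

1. RSL is reliable, and in every identifiable scenario $T\le(1+o(1))\,\lambda/I$.
2. Every reliable family of strategies satisfies $T\ge(1-o(1))\,\lambda/I$ in every identifiable scenario. This holds even if all data are centralized and the arrival rates are known.
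3. If $I=0$, there are laws in the families $\mathcal D_k$ and a hypothesis $\theta\ne\theta_0$ for which the network data have the same distribution under $\theta$ and $\theta_0$.

*Proof:* See Appendix B. ∎

Thus, either learning is impossible even when the drift law is known, or RSL achieves $p_\infty\le e^{-(1-o(1))IT}$. The guarantee in [1] is of order $1/T$ and applies between drifts. Part 2 uses reliability only in certain companion scenarios, whose models change no more often than the original ones.

The proof of part 1 covers two useful variants. With a finite dictionary, it holds with the right side of (8) in place of $I_k(\theta;\nu)$. If the data are dependent across agents, as permitted in [1], we omit the factor $1/v_j$ in (9d). Part 1 then holds with the rate $\min_\theta\sum_kv_kI_k(\theta)$.

### B. The Spectral Law

We now evaluate the contribution of one agent against one hypothesis. Write $M=M_k$, $q=q_k$, $r=r_k(\theta)$, and $r_0=r_k(\theta_0)$. Suppose the features are scaled so that

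$$\int xx^\top\ell_t(dx|\theta')\preceq\mathrm{Id}_M\quad\text{for all }t,\theta'.\tag{10}$$

Let $\Delta_t$ be the mean of $\ell_t(\cdot|\theta_0)$ minus the mean of $\ell_t(\cdot|\theta)$. For a stationary drift, let $R(j)=\mathbb E[\Delta_0^\top\Delta_j]$. Let $S$ be the density of the absolutely continuous part of the spectrum of $R$, normalized so that $\langle S\rangle=R(0)$ when there is no singular part. Define

$$\rho=\frac{qr}{q+r},\qquad\alpha=\frac{r(q+r_0)}{q+r+r_0},\qquad\beta=\alpha-\rho=\frac{r^2r_0}{(q+r)(q+r+r_0)}.\tag{11}$$

The function $f$ below is strictly increasing and strictly concave. Hence there is a unique $\mathcal E\in[0,R(0)]$ such that

$$f(\mathcal E)=\langle f(S)\rangle,\qquad f(x)\triangleq\log\frac{M+\alpha x}{M+\beta x}.\tag{12}$$

**Theorem 2 (Spectral law).** Every stationary drift $\nu$ satisfying (10) obeys

$$I_k(\theta;\nu)\ \ge\ \Phi(R)\triangleq\frac\rho2\big(R(0)-\mathcal E\big).\tag{13}$$

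Conversely, let $R$ be any real autocorrelation function with absolutely continuous spectrum and $0<R(0)\le1/16$. There is a stationary ergodic drift $\nu$ satisfying (10) whose autocorrelation $R'$ equals $R$, at each lag, up to a factor in $[1-\sqrt{R(0)},1]$, and for which

$$I_k(\theta;\nu)\le\big(1+C\sqrt{R(0)}\big)\,\Phi(R').\tag{14}$$

The constant $C$ does not depend on the dimension, the arrival rates, or $R$.

*Proof:* See Appendix C. ∎

By Jensen's inequality, $\Phi(R)>0$ unless the spectrum is exactly flat. Any temporal correlation in the gap between the class means therefore permits learning, even at high frequencies.

### C. Adversarial Replacement of the Models

Let $\mathcal S(L,\gamma)$ be the set of model sequences that satisfy (10), have $\|\Delta_t\|\ge\gamma$ for all $t$, and change only at times at least $L$ slots apart. The change times and the new models are otherwise arbitrary. Condition (10) gives tightness and makes the means weakly continuous, so this set is compact.

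**Theorem 3 (Two slots suffice).** Let $L\ge1$ and $0<\gamma^2\le1/2$. For adversarial drift in $\mathcal S(L,\gamma)$,

$$\frac F{42}\le I_k(\theta)\le2F,\qquad F\triangleq\rho\,\min\Big\{\gamma^2,\ \frac{\alpha(L-1)\gamma^4}M\Big\}.\tag{15}$$

Without any moment condition, a stationary drift whose changes are at least two slots apart has $I_k(\theta;\nu)>0$, unless $\ell_0(\cdot|\theta)=\ell_0(\cdot|\theta_0)$ almost surely.

*Proof:* See Appendix D. ∎

There are three regimes. If $\alpha(L-1)\ge M/\gamma^2$, drift costs at most a constant factor. If $L=1$ at all agents, no strategy can learn, although the class means are separated at every instant. If $L\ge2$ and $\alpha L\ll M/\gamma^2$, the least favorable drift in Appendix D leaves almost all of the current gap $\Delta_t$ unpredictable. The agents then cannot track the models, yet they track the hypothesis with exponentially small error.

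## VI. Illustrative Examples

### A. Classes That Keep Swapping

Take one agent, $\Theta=\{-1,1\}$, and $q=r=r_0=1/3$. Class $\theta'$ produces the feature $\theta'\xi_t$, where $\xi_t$ is a stationary Markov chain on $\{-1,1\}$ with flip probability $p\in(0,1)$. Both classes have the same time-averaged distribution, so a model fitted over a long window is useless.

The full data reveal $\xi_t$. In the pooled record, the starred features are independent fair signs, and $\xi_t$ is revealed after geometric gaps. Subtracting the two entropy rates of the features gives

$$I=\frac23\log2-h(p)+\frac19\sum_{m\ge1}\Big(\frac23\Big)^{m-1}h\Big(\frac{1-(1-2p)^m}2\Big),$$

where $h$ is the binary entropy. Learning is possible exactly when $p\ne1/2$.

A flag classifier without access to later samples gains at most $\frac23(\log2-h(p))$ per slot. Near $p=1/2$ this is asymptotic to $\frac13(1-2p)^2$, whereas $I\sim\frac49(1-2p)^2$. The processing delay in Algorithm 1 is therefore needed for its optimality.

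### B. Exponentially Correlated Drift

Let $R(j)=\gamma^2e^{-|j|/N}$, and let $N\to\infty$ with $\zeta=N\gamma^2/M$ fixed. Evaluating (12) gives

$$\Phi(R)\sim\frac{\rho\gamma^2}2\left(1-\frac2{\sqrt{1+2\alpha\zeta}+\sqrt{1+2\beta\zeta}}\right).$$

For large $\zeta$ this approaches the fixed-model value $\rho\gamma^2/2$. For small $\zeta$ it behaves as $\rho(\alpha+\beta)N\gamma^4/(4M)$.

## VII. Conclusion

When training and prediction run concurrently, a network does not have to track its models in order to track the truth. The optimal adaptation time is set by the information that the pooled data carry about the origin of each sample. A single decentralized strategy attains it for random and adversarial drift.

The optimality is to first order in $\lambda$, and convergence with a complete dictionary may be slow. We have also assumed that the drift does not react to the observed samples. Reactive drift, the optimal rate for dependent agents, and the exact constant in (15) remain open.

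## Appendix A: Proofs of Properties 1 and 2

### A. Property 1

Given the tags in a finite window, the features in the nonempty slots have law $\mathbb E\bigotimes_t\ell_t(\cdot|\theta'_t)$. Here $\theta'_t$ is the label in a training slot and the true hypothesis in a prediction slot. By stationarity, (c) says that this law is unchanged when $\theta_0$ is replaced by $\theta$ in any one slot. Making this replacement in each prediction slot gives (b).

When $\theta$ is true, $b_0$ is independent of $\mathcal C_0$ given $\bar y_0$. Hence (b) implies (a).

Under (a), the chain rule gives

$$\mathsf H(b_1,\dots,b_n|z)\ge\sum_{t=1}^n\mathsf H(b_t|\mathcal C_t)=\mathsf H(b_1,\dots,b_n|\bar y).$$

The flags in any window are therefore independent of the features, given the pooled tags. Compare two tag patterns that differ in one slot, where one has $\mathrm{pr}$ and the other has $\theta$. This gives (c).

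### B. Property 2

We have $\mathbb E[\chi_0Q(u^\star,b_0)]=\mathsf H(b_0|\bar y_0)$. The infimum of $\mathbb E[\chi_0Q(u(\mathcal C_0),b_0)]$ over bounded measurable $u$ is $\mathsf H(b_0|\mathcal C_0)$, approached by truncating the true log posterior ratio. Completeness and the Lipschitz property of $Q$ give (8).

A random drift is mixing, hence ergodic. For an adversarial drift, define

$$\Gamma_w(\ell)\triangleq\mathbb E[g_0(w)\mid\ell],\qquad\ell\in\mathcal S_k.\tag{16}$$

This is a finite sum of integrals of bounded continuous functions against product measures, so it is continuous. By (8), $I_k(\theta;\nu)$ is lower semicontinuous on the compact set of stationary laws on $\mathcal S_k$. It therefore attains its minimum.

Decompose a minimizer into ergodic components. The data are a slotwise function of the models and an independent iid sequence, so each component produces an ergodic data law. By the ergodic theorem, this data law is almost surely determined by the past data, which are contained in $\mathcal C_0$. Hence $\mathsf H(b_0|\mathcal C_0)$ is the average of its values over the components. It follows that almost every component is a minimizer.

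## Appendix B: Proof of Theorem 1

### A. A Finite-Time Bound

Take $\lambda$ large enough that $|u^\star|\le D$ for all agents and hypotheses. Write $Q_s(w)=\chi_sQ(w^\top\varphi_s,b_s)$. This function is convex, with gradient norm at most one. For $\|w\|\le D$, step (9b) therefore gives

$$\|w_{s+1}-w\|^2\le\|w_s-w\|^2-2\eta\,[Q_s(w_s)-Q_s(w)]+\eta^2.$$

Summing over any $n$ consecutive slots yields the standard regret bound [20]

$$\sum_s[Q_s(w_s)-Q_s(w)]\le2D^2/\eta+\eta n/2.\tag{17}$$

The same bound holds for (9c). Since $|d_{j,s}|\le3D$, unfolding (9d) and using (1) gives

$$\Big|V_{k,s}(\theta)-\sum_{j=1}^K\sum_{i=1}^sd_{j,i}(\theta)\Big|\le3D\kappa_A.\tag{18}$$

Set $B=2KD^2/\eta+6D\kappa_A$, and note that $B=o(\lambda)$.

**Lemma 1.** Let $s=t-D\ge t_0+n$, and let $g^\theta_{j,i}$ be the gain (7) of agent $j$ for hypothesis $\theta$. Then

$$\begin{aligned}\mathbb P[\widehat\theta_{k,t}\ne\theta_0]\le{}&n^2e^{-\lambda+B}+He^{-\eta n}\\&+\sum_{\theta\ne\theta_0}\mathbb P\Big[\sum_{j}\max_{w}\sum_{i=s-n+1}^sg^\theta_{j,i}(w)<\lambda+B+(K+1)\eta n\Big],\end{aligned}\tag{19}$$

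where each maximum is over $w\in\mathbb R^D$ with $\|w\|\le D$.

*Proof:* An error requires either $\tau_{k,s}(\theta_0)\ge s-n$, or $\tau_{k,s}(\theta)<s-n$ for some $\theta\ne\theta_0$.

In the first case, $V_k(\theta_0)$ grows by $\lambda$ on one of at most $n^2$ intervals $(s_1,s_2]\subset(s-n,s]$. Apply (18), and apply the regret bound for (9c) with comparator $u^\star$. On that interval,

$$X\triangleq\sum_j\sum_{i=s_1+1}^{s_2}g^{\theta_0}_{j,i}(w_{j,i})\ge\lambda-B.$$

Condition on the models, the hypotheses, all pooled records for $\theta_0$, and the flags up to $s_1$. Since $\theta_0$ is true on the interval, its starred flags are conditionally independent and follow their priors. Each classifier output $w_{j,i}^\top\varphi_{j,i}$ depends only on the pooled record and on earlier flags.

Each factor of $e^X$ is thus a predicted probability of a flag divided by its true conditional probability. Hence $\mathbb Ee^X=1$. Markov's inequality and a union bound give the first term of (19).

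In the second case, $V_{k,s}(\theta)-V_{k,s-n}(\theta)<\lambda$. By (17) and (18), this increment is at least

$$\sum_j\max_w\sum_ig^\theta_{j,i}(w)-Y-B-K\eta n,$$

where

$$Y=\sum_{j,i}\chi_{j,i}\big[Q(u_j^\star,b_{j,i})-Q(u_{j,i},b_{j,i})\big].$$

The variable $u_{j,i}$ depends only on earlier tags, and the tags are independent. Hence $\mathbb Ee^Y=1$ and $\mathbb P[Y>\eta n]\le e^{-\eta n}$. This gives the remaining terms. ∎

In the variant for dependent agents, the sums over $j$ carry weights $v_j$. The inequality $\exp(\sum_jv_jX_j)\le\sum_jv_je^{X_j}$ then replaces independence across agents.

### B. Concentration of the Gains

**Lemma 2.** Fix $k$, $\theta$, and $\varepsilon>0$. There is a finite set $\mathcal W$ of finitely supported vectors such that, for every $m$,

$$\mathbb P\Big[\max_{w\in\mathcal W}\sum_ig_i(w)<n\,(I_k(\theta)-\varepsilon)\Big]=O(n^{-m}).$$

The bound is uniform over histories, laws in $\mathcal D_k$, and windows of $n$ consecutive slots after $t_0$.

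*Proof:* For fixed $w$, the gains are bounded and involve a bounded number of neighboring slots. The history thus changes the sum by $O(1)$ and can be ignored.

For a random drift, use (8) to choose $w$ with $\mathbb Eg_0(w)>I_k(\theta)-\varepsilon/2$. The gains form a stationary sequence whose mixing coefficients $a(i)$ decay faster than every power. For a bounded, centered, stationary sequence with $\sum_ii^{m-1}a(i)<\infty$, the sum of $n$ terms has $2m$-th moment $O(n^m)$ [21]. Markov's inequality gives the claim.

For an adversarial drift, consider the open sets of laws

$$\mathcal U_w=\Big\{\mu:\int\Gamma_w\,d\mu>I_k(\theta)-\varepsilon/2\Big\}.$$

By (8), they cover the compact set of stationary laws on $\mathcal S_k$. Let $\mathcal W$ index a finite subcover.

Now consider empirical measures of $n$ consecutive shifts of sequences in $\mathcal S_k$. As $n\to\infty$, every limit point of such measures is stationary. By compactness, all of them lie in $\bigcup_{w\in\mathcal W}\mathcal U_w$ once $n$ is large.

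Thus, for each model sequence and each window, some $w\in\mathcal W$ has expected total gain above $n(I_k(\theta)-\varepsilon/2)$. Given the models, the slots are independent, and each affects the total gain by a bounded amount. McDiarmid's bounded-differences inequality gives a bound $e^{-cn}$, with $c>0$ independent of the sequence. ∎

### C. Achievability

Fix $\varepsilon\in(0,I/(K+1))$. For large $\lambda$, the finite sets from Lemma 2 lie in the ball appearing in (19).

Take $n=\lceil\lambda/(I-(K+1)\varepsilon)\rceil$. Then $\lambda+B+(K+1)\eta n\le n(I-K\varepsilon)$ for large $\lambda$, so every term in (19) tends to zero. Hence $T\le n+D$. Since $\varepsilon$ is arbitrary, $T\le(1+o(1))\lambda/I$.

Next take $n=\lceil e^{\varepsilon\lambda}\rceil$, and choose $m>1/\varepsilon$ in Lemma 2. Then (19) gives $p_\infty\le e^{-(1-2\varepsilon)\lambda+o(\lambda)}$. Letting $\varepsilon\to0$ proves reliability.

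### D. Converse

Choose $\theta$ attaining the minimum in (4), and fix $\varepsilon\in(0,1)$.

*A companion scenario.* Let its true hypothesis be $\theta$. Obtain its models from the original ones by replacing $\ell_{k,t}(\cdot|\theta)$ with

$$\widetilde\ell_{k,t}(\cdot|\theta)=\frac{q_k\,\ell_{k,t}(\cdot|\theta_0)+r_k(\theta)\,\ell_{k,t}(\cdot|\theta)}{q_k+r_k(\theta)}.\tag{20}$$

This preserves the law of the pooled record. It makes the flags independent of the features, given the pooled tags.

If $H>2$, we make one further change to ensure identifiability. By tightness, there is a point $x^\circ$ to which every model of agent 1 gives expected mass less than $\varepsilon$, under every stationary law in $\mathcal D_1$. For $\theta'\notin\{\theta,\theta_0\}$, replace $\ell_{1,t}(\cdot|\theta')$ with $(1-\varepsilon)\ell_{1,t}(\cdot|\theta')+\varepsilon\delta_{x^\circ}$. We call this change the *contamination*.

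The resulting map on models is slotwise, continuous, and injective. It preserves both kinds of drift family, and stationary companion laws are images of stationary original laws.

*The companion is identifiable.* The map multiplies the difference between the models of $\theta_0$ and $\theta$ by a nonzero constant. Each original model is also an affine function of the companion models. Therefore, (6) for a companion law would imply (6) for the original law.

Some agent has $I_k(\theta)>0$. By Property 1, that agent distinguishes $\theta_0$ from $\theta$ under every stationary companion law. Agent 1 distinguishes each remaining hypothesis from $\theta$ through the mass at $x^\circ$. The infima in (4) are attained, so the companion rate is positive.

*Change of measure.* Draw the original models from ergodic minimizers in (4), and generate stationary data under $\theta_0$. Let $z$ be the pooled records for $\theta$. Fix $t_0$. For $t\le t_0$, replace the starred flags by fresh draws from their priors, and apply the contamination using independent randomness. Define three laws by what happens after $t_0$.

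- Under $\mathbb P$, the original flags are kept. The original scenario is then in force after $t_0$.
- Under $\mathbb Q$, fresh flags are used.
- Under $\mathbb Q'$, fresh flags are used and the contamination continues. The companion is then in force from the start.

The log likelihood ratio of $\mathbb P$ to $\mathbb Q$, for $z$ together with the data up to $t_0+n$, is

$$\Lambda_n=\sum_{k=1}^K\log\frac{\mathbb P[b_{k,t_0+1},\dots,b_{k,t_0+n}\mid z_k]}{\prod_{i=t_0+1}^{t_0+n}\mathbb P[b_{k,i}\mid\bar y_{k,i}]}.$$

Its law under $\mathbb P$ does not depend on $t_0$.

For the stationary data, the nonnegative variables $-\log\mathbb P[b_0|b_{-m},\dots,b_{-1},z]$ converge almost surely to $-\log\mathbb P[b_0|\mathcal C_0]$, by martingale convergence. Their means are conditional entropies of a binary variable and also converge. The convergence therefore holds in $L^1$. The chain rule and the ergodic theorem, applied to each agent, give $\Lambda_n/n\to I$ in probability.

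Consider a reliable family with $T<\infty$, since otherwise there is nothing to prove. Put $n=\max\{T,\lceil\sqrt\lambda\rceil\}$ and $E=\{\widehat\theta_{1,t_0+n}=\theta_0\}$. Then $\mathbb P[E]\ge3/4$. For large $\lambda$,

$$\mathbb Q[E]\ge e^{-n(I+\varepsilon)}\big(\mathbb P[E]-\mathbb P[\Lambda_n>n(I+\varepsilon)]\big)\ge\tfrac12e^{-n(I+\varepsilon)}.$$

We also have $\mathbb Q'[E]\ge(1-\varepsilon)^n\mathbb Q[E]$. Under $\mathbb Q'$, the event $E$ is an error. Letting $t_0\to\infty$ and using reliability in the companion scenario gives

$$e^{-\lambda+o(\lambda)}\ge\tfrac12(1-\varepsilon)^ne^{-n(I+\varepsilon)}.$$

This forces $n\ge(\lambda-o(\lambda))/(I+\varepsilon-\log(1-\varepsilon))$, so $n=T$ for large $\lambda$. Letting $\varepsilon\to0$ proves part 2.

Finally, if $I=0$, some $\theta\ne\theta_0$ has $I_k(\theta)=0$ for all $k$. Choose minimizing laws by Property 2 and apply Property 1. Independence across agents gives part 3.

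## Appendix C: Proof of Theorem 2

### A. A Reference Estimation Problem

Let $G_t$ be a centered scalar Gaussian process with autocorrelation $R$. Observe it in independent Gaussian noise of variance $M/\alpha$ for $t<0$ and $M/\beta$ for $t>0$, with no observation at $t=0$. We claim that the minimum mean-square error $\mathcal E'$ for $G_0$ equals $\mathcal E$.

Let $U_t$ and $U'_t$ be observations of $G_t$ with noise variances $M/\beta$ and $M/\rho$. Since $\alpha=\beta+\rho$, the pair is equivalent to one observation with noise variance $M/\alpha$. Adding $U_0$ to the reference problem reduces the error to $M\mathcal E'/(M+\beta\mathcal E')$. Consequently,

$$\operatorname{Var}\big(U'_0\mid(U'_t)_{t<0},(U_t)_{t\in\mathbb Z}\big)=\frac M\rho+\frac{M\mathcal E'}{M+\beta\mathcal E'}=\frac M\rho\,e^{f(\mathcal E')}.$$

This is also the one-step prediction error of the stationary process $U'-\mathbb E[U'|U]$, whose spectral density is $(M/\rho)e^{f(S)}$. By the Kolmogorov–Szegő formula [22], that error is the exponential of the average log spectral density. Thus $f(\mathcal E')=\langle f(S)\rangle$, which proves the claim.

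### B. Lower Bound

Suppose a variable $Z$ has second moment at most $m_2$ under two densities $p_1,p_2$. The standard inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ and Cauchy–Schwarz give

$$\mathsf D(p_1\|p_2)\ge\frac12\int\frac{(p_1-p_2)^2}{(p_1+2p_2)/3}\ge\frac{(\mathbb E_1Z-\mathbb E_2Z)^2}{2m_2}.\tag{21}$$

Let $\mathcal C^\circ$ be the context $\mathcal C_0$ with slot $0$ removed. Let $W\in\mathbb R^M$ be a nonzero square-integrable function of $\mathcal C^\circ$, and put $Z=x_0^\top W$. Given the models, $W$ is independent of slot $0$.

Condition on $\bar y_0=*$. The means of $Z$ under the two flag values differ by $\mathbb E[\Delta_0^\top W]$. By (10), both second moments are at most $\mathbb E\|W\|^2$. Apply (21) to each conditional law and their mixture, and use data processing in (3). We obtain

$$I_k(\theta;\nu)\ge\frac\rho2\,\frac{(\mathbb E[\Delta_0^\top W])^2}{\mathbb E\|W\|^2}\ge\frac\rho2\big(R(0)-\mathbb E\|\Delta_0-W\|^2\big).\tag{22}$$

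The following vectors are functions of $\mathcal C^\circ$:

$$\xi_t=\begin{cases}x_t\Big(\dfrac{\mathbb I[y_t\in\{\mathrm{pr},\theta_0\}]}{q+r_0}-\dfrac{\mathbb I[y_t=\theta]}r\Big),&t<0,\\[3mm]x_t\,\dfrac{q+r}r\Big(\dfrac{\mathbb I[\bar y_t=\theta_0]}{r_0}-\dfrac{\mathbb I[\bar y_t=*]}{q+r}\Big),&t>0.\end{cases}\tag{23}$$

Given the models, they are independent and have means $\Delta_t$. Their mean squared norms are at most $M/\alpha$ for $t<0$ and $M/\beta$ for $t>0$.

For a finite sum $W=\sum_{t\ne0}h_t\xi_t$, the error $\mathbb E\|\Delta_0-W\|^2$ is therefore at most the error of the filter $h$ in the reference problem. Taking the infimum over $h$ in (22) proves (13).

### C. Least Favorable Models

Let $(s_{i,t})_{t\in\mathbb Z}$, for $i=1,\dots,M$, be independent copies of a stationary process bounded in magnitude by $\kappa<1$. Set

$$c_{\theta_0}=\frac r{q+r+r_0},\qquad c_\theta=c_{\theta_0}-1,\qquad c_*=\frac{q\,c_{\theta_0}+r\,c_\theta}{q+r},$$

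and set $c_{\theta'}=0$ for all other hypotheses. Direct computation gives

$$(q+r_0)c_{\theta_0}^2+rc_\theta^2=\alpha,\qquad r_0c_{\theta_0}^2+(q+r)c_*^2=\beta.\tag{24}$$

To sample from $\ell_t(\cdot|\theta')$, choose a coordinate $i$ uniformly. Output $\sqrt M$ times the $i$-th basis vector, multiplied by a random sign with mean $c_{\theta'}s_{i,t}$. Then (10) holds with equality, and $\Delta_t=(s_{i,t})_{i\le M}/\sqrt M$.

Put $\widehat s_i=\mathbb E[s_{i,0}|\mathcal C^\circ]$. Given $\bar y_0=*$, the flag $b_0$ is independent of $\mathcal C^\circ$ and of the chosen coordinate $i$. Given these, the sign has mean $c_{\theta_0}\widehat s_i$ or $c_\theta\widehat s_i$, according to the flag.

The divergence between two signs with means $m_1,m_2\in[-\kappa,\kappa]$ is at most $(m_1-m_2)^2/(2(1-\kappa^2))$, by Taylor's formula. Therefore,

$$I_k(\theta;\nu)\le\frac{\rho\,\mathbb E\widehat s_1^{\,2}}{2(1-\kappa^2)}.\tag{25}$$

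Now write $R_0=R(0)$ and $\kappa=R_0^{1/4}$. Take $s_{1,t}=s(G_t)$, where $s(x)=\kappa\sin(x/\kappa)$ and $G$ is the reference Gaussian process. This drift is ergodic because the spectrum has no atoms. We claim that

$$\mathbb E\widehat s_1^{\,2}\le(1-\mathcal E/R_0)\,\mathbb Es(G_0)^2\le R_0-\mathcal E.\tag{26}$$

The second inequality follows from $|s(x)|\le|x|$. For the first, reveal the other $M-1$ coordinate processes, which can only increase the left side. By martingale convergence, it suffices to treat the observations $O$ in a finite window.

Let $G$ now denote the Gaussian vector on that window, including $G_0$. Its covariance $\Sigma$ is nonsingular because $S$ is a nonzero density. Given $G$, the slots are independent. A sign with mean $c\,s(G_t)$, where $|c|\le1$, has Fisher information

$$\frac{c^2\cos^2(G_t/\kappa)}{1-c^2\kappa^2\sin^2(G_t/\kappa)}\le c^2.$$

By (24), the Fisher matrix of $O$ is bounded by the diagonal matrix $\Omega$ with entries $\alpha/M$, $0$, and $\beta/M$ for $t<0$, $t=0$, and $t>0$.

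The reference error on this window is $\mathcal E_1=[(\Sigma^{-1}+\Omega)^{-1}]_{00}\in[\mathcal E,R_0]$. Choose a vector $h$ with $h_0=1$ and $h^\top(\Sigma^{-1}+\Omega)h=1/\mathcal E_1$.

Let $p_0$ be the density of $G_0$, and let $\varpi(x)=p_0(x)^{-1}\int_x^\infty s(y)p_0(y)\,dy$. Since $s$ is bounded and odd, $\varpi$ and $\varpi'$ are bounded. They satisfy $x\varpi(x)/R_0-\varpi'(x)=s(x)$. Evaluate all three functions at $G_0$. Gaussian integration by parts gives

$$\mathbb E[\varpi s']=\mathbb Es^2=\mathbb E\varpi^2/R_0+\mathbb E\varpi'^2.$$

Define

$$Y=\varpi\,h^\top\big(\Sigma^{-1}G-\nabla_G\log p(O|G)\big)-\varpi'.$$

For any estimator $\widehat s(O)$, integration by parts in $G$ gives $\mathbb E[(s-\widehat s)Y]=\mathbb E[\varpi s']=\mathbb Es^2$. The likelihood score has mean zero given $G$, and

$$\mathbb E(\varpi\,h^\top\Sigma^{-1}G-\varpi')^2=h^\top\Sigma^{-1}h\;\mathbb E\varpi^2+\mathbb E\varpi'^2.$$

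Hence

$$\mathbb EY^2\le\mathbb E\varpi^2/\mathcal E_1+\mathbb E\varpi'^2\le(R_0/\mathcal E_1)\,\mathbb Es^2.$$

Cauchy–Schwarz now yields $\mathbb E(s-\widehat s)^2\ge(\mathcal E_1/R_0)\,\mathbb Es^2$, which proves (26). Together with (25), it gives

$$I_k(\theta;\nu)\le\Phi(R)/(1-\sqrt{R_0}).\tag{27}$$

### D. Passing from $R$ to $R'$

Let $u=\sqrt{R_0}$. The Gaussian characteristic function gives

$$R'(j)=u\,e^{-u}\sinh(R(j)/u).$$

This is $R(j)$ times a factor between $e^{-u}$ and $c\triangleq e^{-u}\sinh(u)/u$. Both numbers lie in $[1-u,1]$, as claimed.

Expanding $\sinh$ shows that the spectral density of $R'$ is

$$S'=c\,\big[(1-a)S+a\widetilde S\big],\qquad a=1-u/\sinh u\le R_0/5,$$

where $\widetilde S$ is the convolution of $S$ with a probability measure.

Let $J(S)=f(\langle S\rangle)-\langle f(S)\rangle$. We have

$$f'(x)=\frac{\rho M}{(M+\alpha x)(M+\beta x)},\qquad-f''(x)=f'(x)\Big(\frac\alpha{M+\alpha x}+\frac\beta{M+\beta x}\Big).$$

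Since $\beta\le\alpha\le1\le M$, the mean value theorem gives

$$\Phi(R)\le(1+R_0)^2\,\tfrac M2J(S),\qquad\tfrac M2J(S')\le\Phi(R').\tag{28}$$

It remains to compare $J(S')$ with $J(S)$. Since $-f''$ is decreasing, $c^2f(x)-f(cx)$ is convex. Thus $J(cS_1)\ge c^2J(S_1)$ for every density $S_1$.

Next let $\psi(x)=f(R_0)+f'(R_0)x-f(R_0+x)$ for $x\ge-R_0$. Its second derivative is positive and decreasing, and varies by a factor of at most $(1+2R_0)^3\le4$ on $[-R_0,R_0]$. It follows that

$$|\psi'(x)|\le4\psi'(|x|),\qquad|x|\,\psi'(|x|)\le2\psi(|x|)\le2\psi(x).$$

These bounds give $|\psi'(x)\,y|\le8[\psi(x)+\psi(y)]$ for all $x,y\ge-R_0$.

Put $X=S-R_0$ and $\widetilde X=\widetilde S-R_0$. Then $\langle\psi(\widetilde X)\rangle\le\langle\psi(X)\rangle=J(S)$ by Jensen's inequality. Convexity of $\psi$ yields

$$J\big((1-a)S+a\widetilde S\big)\ge\langle\psi(X)\rangle-a\big\langle|\psi'(X)|\,(|X|+|\widetilde X|)\big\rangle\ge(1-32a)J(S).$$

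Therefore $J(S')\ge(1-u)^2(1-7R_0)J(S)$. Combining this with (27) and (28) proves (14).

## Appendix D: Proof of Theorem 3

### A. Lower Bound

The bound is trivial for $L=1$. Let $L\ge2$, and consider any stationary law on $\mathcal S(L,\gamma)$.

Take $i,j\ge1$ with $i+j\le L$. The interval of constancy containing slot $-i$ has at least $L$ slots, so it contains $0$ or $-i-j$. Hence

$$(\Delta_0-\Delta_{-i})^\top(\Delta_{-i}-\Delta_{-i-j})=0.$$

Taking expectations gives

$$R(0)=R(i)+R(j)-R(i+j).\tag{29}$$

This linearity at short lags has also been used for variance estimation in change-point models [23].

Let $m=\lfloor L/2\rfloor\ge(L-1)/2$. With $\xi_t$ from (23), define

$$W=\frac1{m^2}\sum_{i,j=1}^m(\xi_{-i}+\xi_{-j}-\xi_{-i-j})=\sum_{l\ge1}h_l\,\xi_{-l}.$$

By (29), $\mathbb E[\Delta_0^\top W]=R(0)$. The coefficients satisfy $\sum_l|h_l|\le3$ and $\max_l|h_l|\le2/m$, so $\sum_lh_l^2\le12/(L-1)$. Thus

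$$\mathbb E\|W\|^2\le9R(0)+\frac{12M}{\alpha(L-1)}.$$

Using (22) and $R(0)\ge\gamma^2$,

$$I_k(\theta;\nu)\ge\frac\rho2\cdot\frac{\gamma^4}{9\gamma^2+12M/(\alpha(L-1))}\ge\frac F{42}.$$

For the statement without moments, suppose the two models differ with positive probability. A countable family of bounded functions separates probability measures. Hence, for some bounded $h$, the scalar process $\ell_t(h|\theta_0)-\ell_t(h|\theta)$ has positive second moment. Identity (29) applies to this process and gives $2R(1)-R(2)=R(0)>0$. Therefore (6) fails, and Property 1 gives a positive rate.

### B. Upper Bound

Use the models of Appendix C-C with $\kappa=\gamma$. Divide time into blocks of length $L$ with a uniformly random offset. In each block, let the values $s_{i,t}$ be constant in time, and draw them independently and uniformly from $\{-\gamma,\gamma\}$. This is a stationary law on $\mathcal S(L,\gamma)$.

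The coordinates share the offset, but the proof of (25) uses only their symmetry and boundedness. Since $\gamma^2\le1/2$, it gives $I_k(\theta;\nu)\le\rho\,\mathbb E\widehat s_1^{\,2}$.

Reveal the offset, all flags outside slot $0$, and all model signs except $\varsigma=s_{1,0}/\gamma$. This can only increase $\mathbb E\widehat s_1^{\,2}$. Only the other $L-1$ slots of the current block then carry information on $\varsigma$, and they are independent given $\varsigma$.

A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. By (24), each of these slots therefore carries information at most $\alpha\gamma^2/M$. Writing $O$ for their contents, Pinsker's inequality gives

$$\mathbb E\big[\mathbb E[\varsigma|O]^2\big]\le2\,\mathsf I(\varsigma;O)\le2\alpha(L-1)\gamma^2/M.$$

Thus $\mathbb E\widehat s_1^{\,2}\le\gamma^2\min\{1,\,2\alpha(L-1)\gamma^2/M\}$, and $I_k(\theta)\le2F$. ∎
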